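\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\IC}{\mathrm{IC}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\yt}{\tilde y}
\newcommand{\thh}{\hat\theta}
\newcommand{\jh}{\hat\jmath}

\begin{document}

\title{Information Criteria for Pointwise Prediction in Normal Regression with Known Variance: Existence for Every Prior, Efficiency for Log-Concave Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study criteria that estimate the frequentist Kullback--Leibler loss of the pointwise posterior predictive density for a replicate data set, up to a term common to all models. The errors are independent normal with known variance. The true mean and the dimension of the model are arbitrary. Let $n$ be the sample size and $R$ the risk. There are three results.
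First, every prior with a proper posterior admits a criterion whose mean absolute error is at most $C(n+R)n^{-1/32}\log n$ at every true mean. This follows from a nonconstructive theorem on estimating the prediction error of any measurable procedure under any bounded coordinatewise loss. No stability is assumed.
Second, for log-concave priors we give an explicit criterion whose error is at most $C(1+R)^{3/4}\log^6(2+R)$, with a constant free of the sample size, design, prior and true mean. Under a summability condition on the candidates, selection by this criterion is asymptotically efficient. In the same setting, WAIC and leave-one-out cross-validation can have bias of order $R$.
Third, no criterion can lower the exponent $3/4$.
\end{abstract}

\section{Introduction}

Since \citet{Aka73}, an information criterion has been understood as an estimate of how well a fitted model would predict a new copy of the data. For least squares the theory is well developed. AIC and $C_p$ estimate the loss with small relative error once the risk is large, and so select a nearly best model, even when every candidate is wrong \citep{Shi81,Li87}.

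\medskip
\citet{KKS18} argued that a Bayesian model should be judged in the same way: by the frequentist Kullback--Leibler (KL) risk of its predictive density, without assuming that the prior is correct. They formulated the problem for a general predictive density. They solved it for the marginal likelihood under normal and uniform priors, and left the prediction of random effects for later work. The density used for prediction in practice, however, is the posterior predictive density, and the prior is often not normal. The pointwise loss of this density is the target of WAIC \citep{Wat10,GHV14}. The theory of WAIC keeps the model fixed as $n$ grows, and \citet{GHV14} note that they know of no method that works in general.

\medskip
We ask whether this loss can be estimated at all for a general model, and how accurately. The errors are assumed to be independent normal with known variance, and the design is fixed. There are three results.

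First, a criterion always exists. For every prior with a proper posterior, the loss can be estimated with error $o(n)$, uniformly over the true means at which the risk is $O(n)$. More generally, the prediction error of every measurable procedure under every bounded coordinatewise loss can be estimated with error $o(n)$, uniformly over all true means. The procedure may be discontinuous and arbitrarily unstable. The quantity estimated is its loss on the data actually observed, with nothing held out and no noise added. The proof is nonconstructive.

Second, for log-concave priors there is an explicit criterion whose error is of order $R^{3/4}$ for large risk $R$, up to a power of $\log R$. The bound involves neither $n$ nor the number of parameters. Under a condition of the type used by \citet{Li87}, it extends the efficiency theory of AIC to the Bayesian lasso, constrained regression and non-normal random effects, with any design matrix.

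Lastly, the exponent $3/4$ is optimal, both for estimating the loss and for selecting a model.

\medskip
Section \ref{sec:gen} sets up the problem, states the existence theorem and discusses earlier work. Section \ref{sec:app} gives the explicit criterion, examples and the efficiency results. Section \ref{sec:dis} contains concluding remarks. The proofs are in the Appendix.

\section{General Theory}
\label{sec:gen}

\subsection{Conventional information criteria}

Let $y$ and $\yt$ be independent $\Nc_n(\mu,I_n)$ vectors, where the known error variance has been scaled to one. We observe $y$, and $\mu\in\Rb^n$ is arbitrary. We write $\phi_v$ for the $\Nc(0,v)$ density and $\phi=\phi_1$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor, and $\|Z\|_q=(E|Z|^q)^{1/q}$. Unless stated otherwise, $C$ is an absolute constant and $C_q$ depends only on $q$.

\medskip
A Bayesian model is a prior $\Pi$ for the mean vector, which we call $\theta$ to distinguish it from the true $\mu$. The prior may be improper, provided that the posterior is proper for every $y$. Its pointwise predictive density is
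\[
\hat f(\yt;y)=\prod_{i=1}^n f_i(\yt_i|y),\qquad
f_i(t|y)=\int\phi(t-\theta_i)\,\Pi(\mathrm{d}\theta|y).
\]
The KL loss and risk, multiplied by two, are
\[
L=2\sum_{i=1}^n\int\phi(t-\mu_i)\log\frac{\phi(t-\mu_i)}{f_i(t|y)}\dd t,\qquad R=E(L).
\]
The information considered by \citet{KKS18} is $I=E\{-2\log\hat f(\yt;y)\}=R+n\log(2\pi)+n$. We define the error of a criterion $\IC=\IC(y)$ by
\begin{equation}
\label{eq:err}
\Err(\IC)=\IC-\{n\log(2\pi)+|y-\mu|^2\}-L .
\end{equation}
The term in braces is the same for all models and does not affect selection. The mean of $\Err(\IC)$ is the bias $E(\IC)-I$.

\medskip
The usual criteria need not have small error for this target. Take the prior $\Nc_n(0,I_n)$, so that $f_i$ is the $\Nc(y_i/2,3/2)$ density. Then $R=n\{\log(3/2)-1/6\}+|\mu|^2/6$, and the unbiased correction to $-2\log\hat f(y;y)$ is $2n/3$. WAIC adds instead
\[
2\sum_i\Var\{\log\phi(y_i-\theta_i)\mid y\}=(n+|y|^2)/4 ,
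\]
so its bias is $|\mu|^2/4-n/6$. Leave-one-out cross-validation equals $n\log(4\pi)+|y|^2/2$ and has bias $|\mu|^2/3+n\{\log(4/3)-1/3\}$. At $\mu=0$, for example, both biases are of the same order as $R$.

\subsection{Existence of a criterion}

Any prediction procedure and coordinatewise loss define functions $\ell_i(t,y)$, the loss incurred when the procedure is fitted to $y$ and $\yt_i=t$ is observed.

\begin{thm}
\label{thm:exist}
Let $n\ge2$.

{\rm (i)} For any measurable functions $\ell_1,\dots,\ell_n:\Rb\times\Rb^n\to[-1,1]$, there is a statistic $T(y)$ such that, for all $\mu\in\Rb^n$,
\[
\Big\|\,T(y)-\sum_{i=1}^n\int\ell_i(t,y)\phi(t-\mu_i)\dd t\,\Big\|_2\le Cn^{15/16}\log n .
\]

{\rm (ii)} For any prior with a proper posterior, there is a criterion $\IC=-2\log\hat f(y;y)+\widehat\Delta(y)$ such that, for all $\mu\in\Rb^n$,
\[
E|\Err(\IC)|\le C(n+R)\,n^{-1/32}\log n .
\]
\end{thm}

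The proof is given in Appendix \ref{app:exist}. Part (ii) covers spike-and-slab priors, hierarchical priors, trees and neural networks of any size. Given a fixed number of such models with risks $O(n)$, minimizing their criteria yields a loss within $o(n)$ of the smallest loss, in expectation.

\medskip
The proof uses the minimax theorem to reduce the problem to a bound on a posterior variance under an auxiliary prior on $\mu$. Lemma \ref{lem:decor} shows that, under every such prior, most pairs of coordinates of $\mu$ are nearly independent given $y$. A sum of smooth functions of single coordinates therefore has small posterior variance, however these functions depend on $y$.

\subsection{Other criteria and related work}

The PIC \citep{Kit97} and the DIC \citep{SBCL02} are early criteria for Bayesian models. \citet{Nin21} modified WAIC for priors whose influence does not vanish asymptotically. \citet{OY21} justified the WAIC penalty for a posterior-averaged loss in overparameterized regression, with a normal prior and covariates of bounded total variance.

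\medskip
The methods of \citet{Ste81} and \citet{Efr04} apply to losses that are linear in $\yt$ apart from a model-free term. This excludes $-\log f_i(\yt_i|y)$ in general. Moreover, the accuracy of Stein's estimate depends on the Jacobian of the procedure \citep{BZ21}. The coupled bootstrap of \citet{OLT21} needs no smoothness, but it is unbiased for the squared-error risk at an increased noise level. The closest work on nonquadratic predictive losses is that of \citet{MBR15}, who treat coordinatewise linear shrinkage under the check loss, and \citet{SMY26}, who estimate the KL risk for exchangeable random effects. We allow arbitrary dependence between coordinates.

\medskip
\citet{GNSW24} related the estimability of an algorithm's loss to its conditional variance. They also showed that, for independent samples from an unknown distribution, the loss of some algorithms cannot be estimated. Theorem \ref{thm:exist}(i) shows that this does not happen in the present model. Approximate posterior independence is known after random side information is added \citep{Mon08,BP22}. Lemma \ref{lem:decor} needs no side information and no averaging over the noise level.

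\section{Application to Linear Regression Models}
\label{sec:app}

\subsection{The criterion}

We call $\Pi$ \emph{log-concave} if it has a log-concave density, not necessarily integrable, on an affine subspace of $\Rb^n$. A point mass is included. If $\theta=X\beta$ and $\beta$ has a proper log-concave prior, then $\Pi$ is log-concave for every $n\times p$ matrix $X$. The same holds for an improper log-concave prior if $X$ has full column rank.

\medskip
By Bayes' formula,
\[
\log f_i(t|y)=\log\phi(t)+A_i(y_i+t)+(\text{a function of }y),
\]
where the function $A_i$ depends on the data only through $y_{-i}=(y_j)_{j\ne i}$. The loss involves $A_i$ at $y_i+\yt_i\sim\Nc(2\mu_i,2)$, whereas the observable substitute $2y_i$ has variance $4$. Removing the excess variance corresponds to the Fourier multiplier $e^{\omega^2}$. We regularize this multiplier by the iteration of \citet{Lan51}. For an integer $N\ge2$, let
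\[
K_N(u)=\frac1{2\pi}\int e^{-\ii\omega u}\,e^{\omega^2}\{1-(1-e^{-2\omega^2})^N\}\dd\omega
=\sum_{k=1}^N(-1)^{k-1}\binom Nk\phi_{4k-2}(u).
\]
This kernel is even, with $\int K_N=1$ and $\int u^2K_N(u)\dd u=-2$. Define
\begin{equation}
\label{eq:IC}
\IC_N=-2\sum_{i=1}^n\int K_N(u)\log f_i(y_i+u|y)\dd u+2n .
\end{equation}
To choose $N$, put
\[
v_i=1+\frac{\partial^2}{\partial t^2}\log f_i(t|y)\Big|_{t=y_i},\qquad Q=\sum_{i=1}^nv_i^2 .
\]
Here $v_i$ is the posterior variance of $\theta_i$ when $y_i$ is counted twice. Let $\hat N$ be the smallest of $2,4,8,\dots$ with $\hat N^2\ge Q$. The proposed criterion is $\IC_*=\IC_{\hat N}$. Like WAIC, it depends only on $y$ and the marginal posteriors of the $\theta_i$, so no refitting is needed.

\begin{thm}
\label{thm:main}
For every $q\ge2$, every $n$, every $\mu\in\Rb^n$ and every log-concave prior,
\[
\|\Err(\IC_*)\|_q\le C_q(1+R)^{3/4}\log^6(2+R).
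\]
\end{thm}

The proof is given in Appendix \ref{app:main}. Unlike Theorem \ref{thm:exist}, this bound is informative when $R$ is much smaller than $n$.

\subsection{Typical examples}

\noindent
\textbf{[1] Normal and uniform priors}.
Let $\theta=X\beta$, with a normal prior for $\beta$ or, if $X$ has full column rank, the uniform prior on $\Rb^p$. Then $f_i$ is normal with variance $1+h_i$, where $h_i=\Var(\theta_i|y)$ is the $i$th leverage. For every $N\ge2$,
\[
\IC_N=-2\log\hat f(y;y)+2\sum_{i=1}^n\frac{h_i}{1+h_i}.
\]
Since $A_i$ is quadratic, (\ref{eq:decomp}) and Lemma \ref{lem:kernel} below show that this is exactly unbiased, whether or not $\mu$ lies in the column space of $X$.

\bigskip
\noindent
\textbf{[2] Shrinkage and constraints}.
Laplace and elastic-net priors with given hyperparameters are log-concave. So are their restrictions to convex sets, such as those given by sign or monotonicity constraints. Theorem \ref{thm:main} applies for all $p$, including $p>n$, without conditions on leverage, collinearity or sparsity.

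\bigskip
\noindent
\textbf{[3] Non-normal random effects}.
Let $\theta=X\beta+Zb$, where $(\beta,b)$ has a proper log-concave prior. The replicate $\yt$ shares the realized random effects with $y$. Thus $\IC_*$ is a conditional criterion in the sense of \citet{VB05}, and it remains valid when the cluster sizes are bounded. Different values of the prior scale can be treated as different candidates.

\subsection{Efficiency of the criterion}

Consider finitely many log-concave priors $\Pi_j$, with losses $L_j$ and risks $R_j$. Let $\jh$ minimize $\IC_*$, and put $L_*=\min_jL_j$ and $R_*=\min_jR_j$. Following \citet{Li87}, we limit the number of candidates with small risk:

\medskip
(A1) \ $\sum_j(1+R_j)^{-k_0}\le c_0$ for some constants $k_0,c_0>0$.

\medskip
\noindent
This holds, for example, if the number of candidates is bounded by a polynomial in $R_*$, or if $R_j$ grows at least like a positive power of $j$.

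\begin{thm}
\label{thm:eff}
Suppose that the candidates are log-concave and {\rm (A1)} holds. For $0<\delta<1/4$, there is a constant $C'$ depending only on $(k_0,c_0,\delta)$ such that
\[
E(L_{\jh}-L_*)\le C'(1+R_*)^{3/4+\delta}.
\]
Along any sequence of such problems with $k_0,c_0$ fixed and $R_*\to\infty$, we have $L_{\jh}/L_*\to1$ in probability and $E(L_{\jh})/E(L_*)\to1$.
\end{thm}

The exponent is already optimal for the choice between the null model and the Bayesian lasso with $X=I_n$.

\begin{thm}
\label{thm:lower}
Let $g$ be a non-normal log-concave probability density on $\Rb$. Let $\Pi_0$ be the point mass at $0$, and let the $\theta_i$ be independent with density $g$ under $\Pi_1$. There is a constant $M$ depending only on $g$ with the following property. For every $\delta>0$, all sufficiently large $n$ and every selection rule $\jh(y)\in\{0,1\}$, there is a $\mu$ with $\max(R_0,R_1)\le Mn$ and
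\[
E(L_{\jh}-L_*)\ge n^{3/4-\delta}.
\]
\end{thm}

The proofs are given in Appendices \ref{app:eff} and \ref{app:lower}. For selection between two models by any criterion, $L_{\jh}-L_*$ is at most the sum of the two absolute errors. Hence no criterion satisfies Theorem \ref{thm:main} with an exponent below $3/4$.

\section{Concluding Remarks}
\label{sec:dis}

For independent normal errors with known variance, the pointwise predictive loss can be estimated to within $o(n+R)$ for every prior with a proper posterior. For log-concave priors, an explicit criterion estimates it with the optimal power of the risk.

\medskip
Theorem \ref{thm:exist} gives no practical algorithm, and we do not claim that its exponents are sharp. When $R=O(n)$, our results place the best exponent of $n$ for general priors between $3/4$ and $31/32$. We have not studied the numerical size of the constants or the Monte Carlo error in evaluating (\ref{eq:IC}). The results do not cover an estimated error variance, non-normal errors, or the joint predictive density of dependent coordinates.

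\appendix

\section{Proof of Theorem \ref{thm:exist}}
\label{app:exist}

\subsection{Posterior decorrelation}

In this subsection, $\mu$ is random with a finitely supported distribution, and $y=\mu+\ep$ with an independent $\ep\sim\Nc_n(0,I_n)$. Put $H=\frac12\sqrt{\log n}$.

\begin{lem}
\label{lem:decor}
Let $U=U(\mu)$ be complex with $|U|\le1$, and let $u(y)=E(U|y)$. For every real $\omega$,
\[
\frac1n\sum_{j=1}^nE\big|E\{(U-u)e^{\ii\omega\mu_j}\mid y\}\big|\le2(1+|\omega|)\exp\{-(H-|\omega|)_+^2\}.
\]
\end{lem}

\begin{proof}
The function $u$ is smooth, with bounded gradient $\nabla u=-E\{(U-u)\ep\mid y\}$. Gaussian integration by parts, conditionally on $\mu$, gives
\begin{align}
E|\nabla u|^2&=-\mathrm{Re}\,E\{(U-u)\,\ep^t\nabla\bar u\}
=\tfrac12E\{\ep^t\nabla_y|U-u(y)|^2\}\notag\\
&=\tfrac12E\{(|\ep|^2-n)|U-u|^2\}\le\sqrt{2n}.
\label{eq:influence}
\end{align}
The last step uses $\Var(|\ep|^2)=2n$ and $E|U-u|^4\le4E|U-u|^2\le4$.

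For complex $z$, let $F_j(z)=E\{(U-u)e^{-z\ep_j}\mid y\}$. Then $E|F_j(z)|\le2e^{(\mathrm{Re}\,z)^2/2}$, and the quantity to be bounded is $n^{-1}\sum_jE|F_j(\ii\omega)|$. Let $p$ be the marginal density of $y$ and $e_j$ the $j$th unit vector. For real $a$,
\[
F_j(a)=e^{a^2/2}\,\frac{p(y+ae_j)}{p(y)}\,\{u(y+ae_j)-u(y)\}.
\]
The ratio $p(y+be_j)/p(y)=E(e^{-b\ep_j-b^2/2}\mid y)$ has second moment at most $e^{b^2}$. Hence, by a change of variables and the Cauchy--Schwarz inequality,
\[
E|F_j(a)|\le e^{a^2/2}\Big|\int_0^a\!\!\int p(y+be_j)|\partial_ju(y)|\dd y\dd b\Big|
\le|a|e^{a^2}\|\partial_ju\|_2 .
\]
By (\ref{eq:influence}), $n^{-1}\sum_j\|\partial_ju\|_2\le(2/n)^{1/4}\le2e^{-H^2}$.

The claim is trivial for $|\omega|\ge H$. By conjugation we may therefore assume $0\le\omega<H$. Choose functions $s_j(y)$ of modulus one with $s_jF_j(\ii\omega)=|F_j(\ii\omega)|$, and define
\[
G(z)=\frac{e^{-z^2}}{n(z+\ii)}\sum_{j=1}^nE\{s_jF_j(z)\}.
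\]
This function is analytic on the strip $0\le\mathrm{Im}\,z\le H$. It is bounded by $2e^{H^2}$ on the strip and by $2e^{-H^2}$ on the real line. The three-lines theorem gives $|G(\ii\omega)|\le2\exp(-H^2+2H\omega)$. Multiplying by $(1+\omega)e^{-\omega^2}$ proves the claim.
\end{proof}

\subsection{Proof of (i)}

Write $S(\mu,y)=\sum_i\int\ell_i(t,y)\phi(t-\mu_i)\dd t$. We first bound the Bayes risk under a finitely supported prior on $\mu$. Put $w=2\sqrt{\log n}$, and define $S'$ as $S$ with $\ell_i$ replaced by $\ell_i1\{|t-y_i|\le w\}$. Since $\yt_i-y_i\sim\Nc(0,2)$,
\begin{equation}
\label{eq:window}
P(|\yt_i-y_i|>w)\le2/n .
\end{equation}
Thus $\|S-S'\|_2\le\sqrt{2n}$. By Fourier inversion,
\[
S'=\frac1{2\pi}\int\sum_ib_i(\omega,y)e^{\ii\omega\mu_i}e^{-\omega^2/2}\dd\omega,\qquad
b_i(\omega,y)=\int_{y_i-w}^{y_i+w}\ell_i(t,y)e^{-\ii\omega t}\dd t ,
\]
and $|b_i|\le2w$. Expand the conditional variance of the sum inside the integral, and apply Lemma \ref{lem:decor} with $U=e^{\ii\omega\mu_i}$ at frequency $-\omega$. Minkowski's inequality then gives
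\begin{align*}
\|S'-E(S'|y)\|_2
&\le Cwn\int(1+|\omega|)^{1/2}\exp\{-\tfrac12(H-|\omega|)_+^2-\tfrac12\omega^2\}\dd\omega\\
&\le Cwn(1+H)^{1/2}e^{-H^2/4}.
\end{align*}
Because $e^{-H^2/4}=n^{-1/16}$, we obtain $\|S-E(S|y)\|_2\le Cn^{15/16}\log n$ for every finitely supported prior.

We use the minimax theorem of \citet{Fan53}. If a real function is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a second variable ranging over a convex set, then the minimum over the first and the supremum over the second commute. The statistics with $|T|\le n$ form a convex, weak-$*$ compact subset of $L^\infty(\Rb^n)$, which contains every $E(S|y)$ above. The Bayes risk $E(T-S)^2$ is affine in the prior. It is convex and weak-$*$ lower semicontinuous in $T$, since weak-$*$ convergence implies weak convergence in $L^2$ of each $\Nc_n(\mu,I_n)$. Hence a single $T$ satisfies the bound for all finitely supported priors, and in particular for all point masses. \hfill$\Box$

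\subsection{Proof of (ii)}

Assume $R<\infty$. Let
\[
\lambda_i(t)=-2\log E\{e^{-(t-\theta_i)^2/2}\mid y\}=-2\log f_i(t|y)-\log(2\pi).
\]
Then $\lambda_i\ge0$ and $\sum_i\int\lambda_i(t)\phi(t-\mu_i)\dd t=L+n$. Let $E_t$ refer to the posterior reweighted by $e^{-(t-\theta_i)^2/2}$. We have $\lambda_i'(t)=2E_t(t-\theta_i)$ and $E_te^{(t-\theta_i)^2/2}=e^{\lambda_i(t)/2}$. Jensen's inequality gives $|\lambda_i'|\le2\sqrt{\lambda_i}$, as in \citet{JZ09}, so $\sqrt{\lambda_i}$ is $1$-Lipschitz. Consequently, $\Delta_i(t)=\lambda_i(t)-\lambda_i(y_i)$ satisfies
\[
|\Delta_i(t)|\le|t-y_i|\{2\sqrt{\lambda_i(t)}+|t-y_i|\}.
\]
Let $\bar\Delta_i$ be $\Delta_i$ clipped to $[-\tau,\tau]$, where $\tau=n^{1/32}$. On $\{|\yt_i-y_i|\le w\}$, use $|\Delta_i-\bar\Delta_i|\le\Delta_i^2/\tau$. On the complement, use $|\Delta_i-\bar\Delta_i|\le|\Delta_i|$, H\"older's inequality and (\ref{eq:window}). This yields
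\[
\sum_iE|\Delta_i(\yt_i)-\bar\Delta_i(\yt_i)|\le C(w^2/\tau+n^{-1/4})(n+R).
\]
Apply (i) to $\ell_i=\bar\Delta_i/\tau$ and set $\widehat\Delta=\tau T$. Then
\[
\Err(\IC)=\tau T-\sum_i\int\Delta_i(t)\phi(t-\mu_i)\dd t+n-|y-\mu|^2 .
\]
Its mean absolute value is at most $C\tau n^{15/16}\log n+C(n+R)\tau^{-1}\log n+\sqrt{2n}$, which proves (ii). \hfill$\Box$

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Translating $y$, $\theta$ and $\mu$ by the same vector changes neither the criterion nor the loss. We therefore take $\mu=0$.

\subsection{The kernel}

Let $D_N=K_N*\phi_4-\phi_2$.

\begin{lem}
\label{lem:kernel}
For $N\ge2$, the moments of $D_N$ of orders $0$ to $3$ vanish, and
\[
N^{-1/2}|K_N(u)|+N^{1/2}|D_N(u)|\le C(\log N)^5(1+|u|)^{-10}.
\]
\end{lem}

\begin{proof}
Put $x=\omega^2$, $p=e^{-2x}$ and $\beta_j=\binom Njp^j(1-p)^{N-j}$, with $\beta_j=0$ for $j>N$. The Fourier transforms of $K_N$ and $D_N$ are $p^{-1/2}(1-\beta_0)$ and $-p^{1/2}\beta_0$. The latter is $O(\omega^4)$ at zero, which gives the claim on moments.

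We have $\mathrm{d}\beta_j/\mathrm{d}x=2(j+1)\beta_{j+1}-2j\beta_j$. For $j\ge1$, $\beta_j\le1-\beta_0\le\min(1,Np)$. For $j\ge0$, $\beta_j\le\min\{1,(j+1)/(Np)\}$, because $(N+1)p\beta_j/(j+1)$ is a binomial probability. It follows that the transforms of $N^{-1/2}K_N$ and $N^{1/2}D_N$, and their first ten derivatives in $\omega$, are bounded by
\[
C(1+|\omega|)^{10}\exp\big(-\big|\omega^2-\tfrac12\log N\big|\big).
\]
The integral of this bound is at most $C(\log N)^5$. Fourier inversion completes the proof.
\end{proof}

\subsection{Bounds for log-concave posteriors}

For $a\in\Rb$ and $1\le s\le2$, define
\[
\Lambda_i(a,s)=\log\int\exp\Big\{a\theta_i-\frac{s\theta_i^2}2+\sum_{j\ne i}\Big(y_j\theta_j-\frac{\theta_j^2}2\Big)\Big\}\Pi(\mathrm{d}\theta).
\]
Then
\begin{equation}
\label{eq:bayes}
\log f_i(t|y)=\log\phi(t)+\Lambda_i(y_i+t,2)-\Lambda_i(y_i,1).
\end{equation}
Under the probability measure obtained by normalizing the integrand, put
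\[
c_i=E\theta_i,\qquad V_i=\Var(\theta_i),\qquad\gamma_i=\Cov(\theta,\theta_i),\qquad\rho_i=|c_i|+|\gamma_i| .
\]
These are functions of $(a,s)$ and $y_{-i}$. The actual posterior corresponds to $(a,s)=(y_i,1)$. We denote its mean by $\thh$ and its covariance matrix by $\Sigma$.

\medskip
Each of these measures has a density of the form $e^{-|\theta|^2/2}$ times a log-concave function. We use two standard consequences. The first is the inequality $\Var(F)\le E|\nabla F|^2$ of \citet{BL76}. It implies that the covariance matrix is at most $I_n$, and hence
\begin{equation}
\label{eq:cov}
|\Cov(\theta,F)|\le\Var(F)^{1/2},\qquad V_i\le|\gamma_i|\le1 .
\end{equation}
The second is that $\theta_i$ has a log-concave law, so that \citep{Bor74}
\begin{equation}
\label{eq:borell}
E|\theta_i-c_i|^k\le C_kV_i^{k/2}.
\end{equation}

\begin{lem}
\label{lem:tilt}
For $a,a'\in\Rb$ and $s,s'\in[1,2]$,
\[
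V_i(a',s)\le CV_i(a,s)(1+|a-a'|)^2,\qquad\rho_i(a',s')\le C\rho_i(a,s)(1+|a-a'|)^3 .
\]
\end{lem}

\begin{proof}
Omit the index $i$ from $c,V,\gamma,\rho$. If $V$ vanishes somewhere, then $\theta_i$ is constant under $\Pi$ and the claims are trivial. Otherwise put $x=\theta_i-c$. Since $\partial_aV=Ex^3$, (\ref{eq:borell}) gives $|\partial_aV^{-1/2}|\le C$. As $V\le1$,
\[
V(a,s)^{-1/2}\le V(a',s)^{-1/2}(1+C|a-a'|),
\]
which is the first claim.

The centered scores for $a$ and $s$ are $x$ and $-cx-(x^2-V)/2$. For a centered score $G$, the derivatives of $c$ and $\gamma$ are $E(xG)$ and $\Cov(\theta,xG)$. Thus (\ref{eq:cov}) and (\ref{eq:borell}) give
\[
|\partial_ac|+|\partial_a\gamma|\le CV,\qquad|\partial_sc|+|\partial_s\gamma|\le C(|c|V+V^{3/2})\le C\rho .
\]
Integrate the first bound using the first claim and $V\le\rho$. Then apply Gronwall's inequality to the second.
\end{proof}

The next lemma bounds the sensitivity of the posterior by its own risk. Let
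\[
r=E|\thh|^2,\qquad\Gamma=\sum_{i=1}^n\rho_i(0,1)^2(1+|y_i|)^{14}.
\]

\begin{lem}
\label{lem:risk}
The map $y\mapsto\thh$ is $1$-Lipschitz. Moreover, $L\ge|\thh|^2/2$, $r/2\le R\le Cr$, and $\|\Gamma\|_q\le C_q(1+R)$ for $q\ge1$.
\end{lem}

\begin{proof}
The Jacobian of $\thh$ is $\Sigma\le I_n$, which gives the first claim. The second derivative of $\thh$ is the tensor $\kappa$ of posterior third moments of $x=\theta-\thh$. For a symmetric matrix $B$, the Brascamp--Lieb inequality gives
\begin{equation}
\label{eq:quad}
\Var(x^tBx\mid y)\le4\,\mathrm{tr}(B\Sigma B).
\end{equation}
Since $\nabla_y\mathrm{tr}(B\Sigma)=\Cov(\theta,x^tBx\mid y)$, it follows from (\ref{eq:cov}) that $|\Sigma|$ is $2$-Lipschitz in $y$.

We bound $\kappa$ by an argument from the theory of stochastic localization \citep{Che21,Gua24}. Use an eigenbasis of $\Sigma$, with eigenvalues $d_1\ge\dots\ge d_n$. Fix $l$, and let $B_{jk}=\kappa_{ljk}1\{j,k\ge l\}$. By (\ref{eq:quad}),
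\[
|B|^2=E(x_l\,x^tBx\mid y)\le d_l^{1/2}(4d_l|B|^2)^{1/2},
\]
so $|B|^2\le4d_l^2$. The smallest index of a triple can occupy three positions. Summing over $l$ therefore gives $|\kappa|^2\le12|\Sigma|^2$.

Let $w_k$ be the squared $L^2$ norm of the degree-$k$ Hermite component of $\thh(y)$. Then
\[
r=\sum_kw_k,\qquad E|\Sigma|^2=\sum_kkw_k,\qquad E|\kappa|^2=\sum_kk(k-1)w_k .
\]
The Cauchy--Schwarz inequality yields $(E|\Sigma|^2)^2\le r\sum_kk^2w_k\le13rE|\Sigma|^2$. Hence $E|\Sigma|^2\le13r$.

Put $s_i=\rho_i(y_i,1)^2$ and $S=\sum_is_i\le2|\thh|^2+2|\Sigma|^2$. By Gaussian concentration, $\|F-EF\|_q\le C_q$ for every $1$-Lipschitz function $F$ of $y$. Thus
\begin{equation}
\label{eq:S}
ES\le Cr,\qquad\|S\|_q\le C_q(1+r).
\end{equation}

We next compare $L$ with these quantities. Since $V_i\le1$, we have $\log\int e^{bt}f_i(t|y)\dd t\le b\thh_i+b^2$. By Jensen's inequality, $\int\phi\log(\phi/f_i)\ge-b\thh_i-b^2$. Taking $b=-\thh_i/2$ gives $L\ge|\thh|^2/2$. For the other direction, note that $\partial_s\Lambda_i+\frac12\partial_a^2\Lambda_i=-c_i^2/2$. With $z\sim\Nc(0,1)$, (\ref{eq:bayes}) and Lemma \ref{lem:tilt} give
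\[
L=2\sum_i\{\Lambda_i(y_i,1)-E_z\Lambda_i(y_i+z,2)\}
=\sum_i\int_0^1E_z\,c_i(y_i+\sqrt t\,z,1+t)^2\dd t\le CS .
\]
Therefore $r/2\le R\le Cr$.

Finally, Lemma \ref{lem:tilt} shows that each of $s_i$ and $\rho_i(0,1)^2$ is at most $C(1+|y_i|)^6$ times the other. Because $\rho_i(0,1)$ is independent of $y_i$, it follows that $E\{s_i(1+|y_i|)^k\}\le C_kEs_i$ for every $k$. Also $\Gamma\le C\sum_is_i(1+|y_i|)^{20}$. H\"older's inequality for the sum, followed by the Cauchy--Schwarz inequality for the expectation, gives
\[
E\Gamma^q\le C_q(ES^{2q-1})^{1/2}\Big\{E\sum_is_i(1+|y_i|)^{40q}\Big\}^{1/2}.
\]
By (\ref{eq:S}), this is at most $C_q(1+R)^q$.
\end{proof}

\subsection{A moment inequality}

\begin{lem}
\label{lem:meyer}
Let $k$ be continuous, with $\int k\phi=0$ and $|k(t)|\le(1+|t|)^6$. Let $G_i$ be a smooth function of $y_{-i}$. For $q\ge2$,
\[
\Big\|\sum_ik(y_i)G_i\Big\|_q\le C_q\Big\|\sum_i(G_i^2+|\nabla G_i|^2)(1+|y_i|)^{14}\Big\|_{q/2}^{1/2}.
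\]
\end{lem}

\begin{proof}
Let $\psi(t)=\phi(t)^{-1}\int_t^\infty k\phi=-\phi(t)^{-1}\int_{-\infty}^tk\phi$, so that $t\psi-\psi'=k$. Using the first expression for $t\ge0$ and the second for $t<0$, we get $|\psi(t)|\le C(1+|t|)^6$. Hence $|\psi'(t)|\le C(1+|t|)^7$. The vector field $u_i=\psi(y_i)G_i$ satisfies $y^tu-\mathrm{div}\,u=\sum_ik(y_i)G_i$. The claim now follows from Meyer's inequality,
\[
\|y^tu-\mathrm{div}\,u\|_q\le C_q(\|u\|_q+\|\nabla u\|_q),
\]
whose constant does not depend on $n$ \citep[Proposition 1.5.4]{Nua06}.
\end{proof}

\subsection{Completion of the proof}

Let $B_i(a)=\Lambda_i(a,2)-\Lambda_i(0,2)$, which does not depend on $y_i$. Put
\[
k_N(t,a)=K_N(a-2t)-\phi(a-t)-D_N(a).
\]
Substituting (\ref{eq:bayes}) into (\ref{eq:err}) and (\ref{eq:IC}) gives
\begin{equation}
\label{eq:decomp}
-\tfrac12\Err(\IC_N)=\sum_i\int D_N(a)B_i(a)\dd a+\int\sum_ik_N(y_i,a)B_i(a)\dd a=:J_N+M_N .
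\end{equation}
By the definition of $D_N$, $\int k_N(t,a)\phi(t)\dd t=0$. Thus $M_N$ has mean zero.

\medskip
First, we evaluate $M_N$. Lemmas \ref{lem:kernel} and \ref{lem:tilt} give
\begin{align*}
|k_N(t,a)|&\le CN^{1/2}(\log N)^5(1+|t|)^6(1+|a|)^{-6},\\
|B_i(a)|+|\nabla_yB_i(a)|&\le\Big|\int_0^a\rho_i(b,2)\dd b\Big|\le C\rho_i(0,1)(1+|a|)^4 .
\end{align*}
Apply Lemma \ref{lem:meyer} for each $a$, integrate over $a$, and use Lemma \ref{lem:risk}. We obtain
\[
\|M_N\|_q\le C_qN^{1/2}(\log N)^5(1+R)^{1/2}.
\]
Let $M^*=\sup_{l\ge1}|M_{2^l}|/(2^{l/2}l^6)$. Since $\sum_ll^{-q}<\infty$, we have $\|M^*\|_q\le C_q(1+R)^{1/2}$.

\medskip
Second, we evaluate $J_N$. The fourth derivative of $B_i$ is a fourth cumulant of $\theta_i$. By (\ref{eq:borell}) and Lemma \ref{lem:tilt},
\[
|B_i^{(4)}(a)|\le CV_i(0,2)^2(1+|a|)^4 .
\]
Subtract the cubic Taylor polynomial of $B_i$ at zero and use Lemma \ref{lem:kernel}. Since $v_i=V_i(2y_i,2)$, this gives
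\[
|J_N|\le CN^{-1/2}(\log N)^5\sum_iV_i(0,2)^2\le CN^{-1/2}(\log N)^5\sum_iv_i^2(1+|y_i|)^4 .
\]
Lemma \ref{lem:tilt} also gives $v_i\le C\rho_i(0,1)(1+|y_i|)^3$. Hence $Q\le C\Gamma$ and, by H\"older's inequality,
\[
\sum_iv_i^2(1+|y_i|)^4\le Q^{1/4}\Big\{\sum_iv_i^2(1+|y_i|)^6\Big\}^{3/4}\le CQ^{1/4}\Gamma^{3/4}.
\]

\medskip
Lastly, the choice of $\hat N$ gives $Q^{1/4}\le\hat N^{1/2}\le C(1+\Gamma)^{1/4}$. Therefore
\[
|\Err(\IC_*)|\le C\{\Gamma^{3/4}+M^*(1+\Gamma)^{1/4}\}\log^6(2+\Gamma).
\]
We have $\log(2+\Gamma)\le\log(2+R)+\Gamma/(2+R)$. The theorem follows from H\"older's inequality and the moment bounds for $\Gamma$ and $M^*$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:eff}}
\label{app:eff}

Here constants may depend on $(k_0,c_0,\delta)$. Put $\alpha=3/4+\delta$. Let $\Err_j$ be the error of $\IC_*$ and $\thh_j$ the posterior mean for candidate $j$. With $X_j=|\thh_j-\mu|$, define
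\[
U=\max_j\frac{|\Err_j|}{(1+R_j)^\alpha},\qquad W=\max_j\frac{\big|X_j-\|X_j\|_2\big|}{(1+R_j)^{1/4}}.
\]
Each $X_j$ is $1$-Lipschitz in $y$. By Theorem \ref{thm:main} and Gaussian concentration,
\[
EU^q+EW^q\le C_q\sum_j(1+R_j)^{-q\delta/2}.
\]
Taking $q$ large and using (A1), we see that every moment of $U$ and $W$ is bounded by a constant.

By Lemma \ref{lem:risk}, $R_j\le C\|X_j\|_2^2\le C\{L_j+W^2(1+R_j)^{1/2}\}$. Hence
\begin{equation}
\label{eq:RL}
1+R_j\le C(1+L_j+W^4)\quad\text{for all }j .
\end{equation}
Let $Z=L_{\jh}-L_*$. Comparing the criteria of $\jh$ and of a minimizer of $L_j$, and using (\ref{eq:RL}), gives $Z\le CU(1+L_*+Z+W^4)^\alpha$. Since $\alpha<1$, Young's inequality yields
\[
Z\le CU(1+L_*+W^4)^\alpha+CU^{1/(1-\alpha)}.
\]
By H\"older's inequality and $EL_*\le R_*$, we get $EZ\le C(1+R_*)^\alpha$. Finally, (\ref{eq:RL}) implies $L_*\ge(1+R_*)/C-1-W^4$, which gives both limits. \hfill$\Box$

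\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

We use two mixtures that differ by a rapidly oscillating density. This is a standard method for functionals in deconvolution; see \citet{BC09} and \citet{PW19}. Constants other than $M$ may depend on $g$ and $\delta$, and we may assume $\delta<1/4$. Let
\[
m(x)=\int e^{-(x-\theta)^2}g(\theta)\dd\theta,\qquad h=\log m .
\]
Then $|h(x)|\le C(1+x^2)$. Since $h(x)+x^2$ is convex, also $|h'(x)|\le C(1+|x|)$.

\begin{lem}
\label{lem:zero}
Fix $v,\eta>0$, and let $\Psi(\tau)=\int e^{\ii\tau x}\phi_v(x)h(x)\dd x$. There is a constant $b'$ such that, for every large $\Omega$, some $\tau$ with $|\tau-\Omega|\le\eta\Omega$ satisfies $|\Psi(\tau)|\ge e^{-b'\Omega}$.
\end{lem}

\begin{proof}
The function $m$ is entire, with $|m(z)|\le e^{(\mathrm{Im}\,z)^2}$. If it had no zeros, Hadamard's theorem would make $h$ quadratic, and $g$ would be normal. Since $m$ is positive on $\Rb$, it therefore has a zero $z_0$, of some order $k$, with $b=\mathrm{Im}\,z_0>0$. Put $\chi(z)=e^{-z^2}m(z)/(z-z_0)^k$ and
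\[
J(\Omega)=\int e^{\ii\Omega x}\chi(x)\phi_v(x)h'(x)\dd x .
\]
The only singularity of $\chi h'=e^{-z^2}m'(z)/(z-z_0)^k$ is a simple pole at $z_0$. Moving the contour to $\mathrm{Im}\,z=b+1$ gives $|J(\Omega)|\ge ce^{-b\Omega}$ for large $\Omega$, with $c>0$.

Let $\chi_\Omega(x)=(\ii\Omega-x/v)\chi(x)+\chi'(x)$. This function is entire, with Gaussian decay on every horizontal strip. Hence $\chi_\Omega(x)=\int e^{\ii ux}a_\Omega(u)\dd u$, where $|a_\Omega(u)|\le C_B\Omega e^{-B|u|}$ for every $B>0$ and $\Omega\ge1$. Integration by parts gives
\[
J(\Omega)=-\int a_\Omega(u)\Psi(\Omega+u)\dd u .
\]
The function $\Psi$ is bounded. Taking $B>b/\eta$ shows that the range $|u|>\eta\Omega$ contributes $o(e^{-b\Omega})$. The claim follows with $b'=b+1$.
\end{proof}

Put $\Lambda(x)=\log\int e^{x\theta-\theta^2/2}g(\theta)\dd\theta$ and $\bar y_i=(y_i+\yt_i)/2$. By Bayes' formula,
\[
L_1-L_0=\sum_id(\mu_i,y_i),\qquad d(\mu_i,y_i)=2\Lambda(y_i)-2E\{\bar y_i^2+h(\bar y_i)\mid y_i\},
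\]
and $|d(\mu_i,y_i)|\le C_g(1+\mu_i^2+y_i^2)$. The mean of $d$ over $y_i$, as a function of $\mu_i$, is
\begin{equation}
\label{eq:dbar}
\bar d=\psi*\phi-2\,h*\phi_{1/2},\qquad\psi(x)=2\Lambda(x)-2x^2+1 .
\end{equation}
Note also that $\bar d(\mu_i)=2E\log\{\phi(\yt_i)/f_i(\yt_i|y)\}$, where $f_i\ne\phi$ is the predictive density under $\Pi_1$. Positivity of the KL divergence gives $\bar d(0)>0$ and $\int\bar d\,g<0$.

\medskip
Fix $s$ large and $\eta>0$ small, so that $(1+2\eta)(s+1)/(4s+2)<1/4+\delta/2$. Choose $p>0$ small, with $2ps\le1$, and then $p'\in[0,1-p]$, so that
\[
\nu=(1-p-p')\delta_0+p'g+p\phi_s\quad\text{satisfies}\quad\int\bar d\dd\nu=0 .
\]
Here $\delta_0$ is the point mass at zero. These choices do not depend on $n$. Define probability measures $\nu_\pm=\nu\pm p\xi$, where $\xi(x)=\phi_s(x)\cos(\omega x+\varphi)$. A direct calculation gives
\begin{equation}
\label{eq:conv}
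(\xi*\phi_v)(x)=\exp\Big\{-\frac{\omega^2sv}{2(s+v)}\Big\}\,\phi_{s+v}(x)\cos\Big(\frac{\omega sx}{s+v}+\varphi\Big).
\end{equation}
Apply Lemma \ref{lem:zero} with $v=s+1/2$ and a sufficiently small relative width. For large $n$, it provides an $\omega$ with
\[
(1+\eta)\log n\le\frac{\omega^2s}{s+1}\le(1+2\eta)\log n,\qquad
\Big|\Psi\Big(\frac{\omega s}{s+1/2}\Big)\Big|\ge e^{-C\sqrt{\log n}}.
\]

Let $P_\pm$ be the joint law of $(\mu,y)$ when the $\mu_i$ are independent with law $\nu_\pm$. By (\ref{eq:conv}) with $v=1$, the ratio of $\nu_\pm*\phi$ to $\nu*\phi$ differs from one by at most $n^{-(1+\eta)/2}$. The $\chi^2$ divergences of the $n$-fold products are thus at most $(1+n^{-1-\eta})^n-1\to0$. Hence the total variation distance between the laws of $y$ under $P_+$ and $P_-$ tends to zero.

\medskip
The same bound shows that the first term of (\ref{eq:dbar}) contributes $O(n^{-1/2})$ to $\int\bar d\,\xi$. By (\ref{eq:conv}) with $v=1/2$, we can choose $\varphi$ so that the second term contributes
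\[
2\exp\Big(-\frac{\omega^2s}{4s+2}\Big)\Big|\Psi\Big(\frac{\omega s}{s+1/2}\Big)\Big|\ge3n^{-1/4-\delta/2}
\]
for large $n$. Therefore $\pm\int\bar d\dd\nu_\pm\ge2pn^{-1/4-\delta/2}$.

The fourth moments of $\nu_\pm$ are bounded in $n$. By Chebyshev's inequality, with $P_\pm$-probability tending to one,
\[
\pm(L_1-L_0)\ge pn^{3/4-\delta/2}\quad\text{and}\quad|\mu|^2\le n\Big(2+\int x^2g(x)\dd x\Big).
\]
The second inequality implies $\max(R_0,R_1)\le Mn$, with $M$ depending only on $g$. Every rule satisfies $P_+(\jh=1)+P_-(\jh=0)\ge1-o(1)$, uniformly over rules. Hence there is a $\mu$ satisfying the second inequality for which $E(L_{\jh}-L_*)\ge(p/3)n^{3/4-\delta/2}$. This exceeds $n^{3/4-\delta}$ for large $n$. \hfill$\Box$

\end{document}
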